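# Two Traversals per Edge Make Message Passing Complete, While Redundancy-Free Networks Need Linear Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) send messages along all walks of a graph, and are limited by the Weisfeiler-Lehman (1-WL) test. Redundancy-free GNNs keep only the simple paths. We ask how much redundancy a network should keep in order to be *complete*, that is, to separate all non-isomorphic graphs. We prove three results. (1) Redundancy-free message passing is incomplete even with unbounded path length, unboundedly many layers, $k$ marked nodes and interleaved $k$-WL updates. It fails on bounded-degree graphs with $O(k)$ nodes, which is optimal. (2) Consequently, two non-isomorphic Cayley graphs can have the same tree of self-avoiding walks. (3) If a message may traverse each edge twice, a single unlabeled computational tree determines a connected graph. With node degrees as features, the same holds for every finite cap of at least two.

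## 1 Introduction

A Graph Neural Network (GNN) represents a node by aggregating over the tree of all walks that start there. This is the tree encoded by the Weisfeiler-Lehman (1-WL) test, which therefore bounds what the network can distinguish [2, 3]. Chen et al. [1] regard walks that repeat themselves as redundant message flows. Their Redundancy-Free GNN (RFGNN) aggregates over simple paths, and over cycles through the root. Several later architectures also rely on simple paths [4, 5, 6].

Removing flows can add information, because the missing branches show where a walk meets itself. No fixed level of the $k$-WL hierarchy bounds path-based networks [5]. The Cai-Fürer-Immerman (CFI) lower bound [8] applies at each fixed path length, but its proof does not cover unbounded lengths, where a path acts like an unlimited supply of pebbles. Does removing redundancy, pushed far enough, remove the limits of message passing? If it does not, what is the right amount of redundancy?

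Our answers are as follows. 1) We prove a CFI-type theorem for redundancy-free message passing. Stacking full path trees and combining them with $k$-WL still requires $k=\Omega(n)$ on $n$-node graphs (Theorem 1). 2) The construction yields non-isomorphic Cayley graphs with isomorphic trees of self-avoiding walks (Corollary 1). 3) The walks from one node that use no edge more than twice form a tree whose shape alone determines the connected graph (Theorem 2). The cap of two cannot be lowered.

Expressive power is thus not monotone in redundancy:

| Flows that are kept | Result |
|---|---|
| No node repeated | Incomplete, even stacked and at some order $\Omega(n)$ |
| No edge repeated | One unlabeled tree does not determine the graph |
| Each edge at most twice | One unlabeled tree determines the graph |
| Each edge at most $r$ times, $2\le r<\infty$ | One tree with degree features determines the graph |
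| All walks | 1-WL |

Section 2 fixes notation. Section 3 presents the lower bound, and Section 4 the completeness theorem. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Preliminaries

Graphs are simple and undirected, and they are finite except in Corollary 1. Nodes may carry features, which isomorphisms must preserve. All our counterexamples are featureless. The degree of a node is its number of neighbors.

**Message flows and computational trees.** A message flow into a node $u$, read backwards, is a walk from $u$. A *path* is a walk without repeated nodes. A family of walks from $u$ that is closed under prefixes forms a rooted tree, in which the parent of a walk is obtained by deleting its last step. A tree node carries the feature of the last node of its walk, but not that node's identity. Trees are compared up to rooted isomorphism. The tree of all paths from $u$ is the *path tree*.

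**The $k$-WL test.** We use the folklore version, with $k\ge2$. The initial colour $\chi_0(G,\bar u)$ of a $k$-tuple records its features, equalities and adjacencies. A round refines $\chi_t(G,\bar u)$ by the multiset

$$M_t(G,\bar u)=\{\!\{\,(\chi_t(G,\bar u[1\leftarrow w]),\dots,\chi_t(G,\bar u[k\leftarrow w]))\mid w\in V(G)\,\}\!\},$$

where $\bar u[i\leftarrow w]$ replaces the $i$-th entry by $w$.

## 3 Redundancy-Free Message Passing and Its Limits

We first define a test that contains the path-based models, and then construct graphs that defeat it. The proofs are in Appendix A.

### 3.1 Stacked and High Order Redundancy-Free Networks

**Definition 1** (Order-$k$ redundancy-free test). Start from $\chi_0$. Given $\chi_t$, let $\mathtt{PT}_t(G,\bar u)$ be the full path tree at $u_1$, labeled as follows. The path $(v_0,\dots,v_j)$ receives the ordered list of the $\chi_t$-colours of all $k$-tuples formed from the entries of $(u_1,\dots,u_k,v_{j-1},v_j)$, where $v_{-1}=v_0$. Put

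$$\chi_{t+1}(G,\bar u)=\big(\chi_t(G,\bar u),\ M_t(G,\bar u),\ \mathtt{PT}_t(G,\bar u)\big).$$

Two graphs are *distinguished* if their multisets of $\chi_t$-colours differ for some $t$.

**Remark 1.** The labels record adjacency to the root, so they determine the cycle-closing leaves of RFGNN's trees. After enough rounds they also record distances to the root. Hence the case $k=2$ bounds any stack of RFGNNs. It also bounds PathNN on all paths or all shortest paths [4], Path-WL [5] and loopy WL [6], at every path length.

**Theorem 1.** *There are absolute constants $C$ and $\Delta$ with the following property. For every $k\ge2$ there are non-isomorphic connected graphs, with at most $Ck$ nodes and maximum degree at most $\Delta$, that the order-$k$ redundancy-free test does not distinguish.*

Order $n$ trivially suffices on $n$-node graphs, so the linear bound is optimal. Our constants are very large.

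### 3.2 Removing Redundancy Erases Structure

The two graphs differ only in how two nodes $x,z$ are joined to two other nodes. Once a path has passed both $x$ and $z$, its continuations cannot use the differing edges. We arrange that the difference can be moved away from the path until it can be hidden in this way.

A *pair* consists of two nodes $p^0,p^1$. A *cell* on a set $\Pi$ of pairs is the parity gadget of [8]. It has one node for each $\alpha\in\mathbb F_2^\Pi$ with $\sum_p\alpha(p)=0$, and that node is adjacent to $p^{\alpha(p)}$ for every $p\in\Pi$.

**Definition 2** (Room). A *room* is built on a set of at least three pairs, called its *terminals*. For each terminal $\tau$, add two pairs $l_\tau,r_\tau$, called *links*, and a *small cell* on $\{\tau,l_\tau,r_\tau\}$. Add two *large cells*, one on all the $l_\tau$ and one on all the $r_\tau$. An edge of the room *belongs to* $\tau$ if it has an end in $\tau$, $l_\tau$ or $r_\tau$.

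Fix a connected cubic graph $B$ with $O(k)$ vertices such that, whenever $|Z|\le k+2$, the graph $B-Z$ has a component $D(Z)$ containing more than half of $V(B)$. Expanders provide such graphs (Appendix A.1). Note that $Z\subseteq Z'$ implies $D(Z')\subseteq D(Z)$.

**Definition 3** (The graphs $G$ and $G^s$). There is one room for each vertex of $B$, and a *block* of 15 rooms for each edge of $B$. Their terminals are the following pairs.

- For each edge $f$ and each end $p$ of $f$, a *port* is shared by the room of $p$ and all 15 rooms of $f$.
- For each set of 10 rooms of a block, a *hub* is shared by these 10 rooms.
- Ports and hubs are called *doors*. Two door nodes are of the same *kind* if they form a port, or if they are hub nodes of the same block. For each room $R$ and each set $\{x,z\}$ of two of its door nodes of the same kind, $R$ has two further terminals, called *twin switches*. Fix an order $(x,z)$, and give each twin $s$ the edges $s^0x$ and $s^1z$. These edges belong to $s$.

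This is the graph $G$. The graph $G^s$ arises by *crossing* one switch $s$, that is, by replacing its two edges with $s^0z$ and $s^1x$.

Each door lies in an even number of rooms, namely 16 or 10. The *interior* of a room consists of its switches, links and cells.

We partition the nodes into *parts*. The part of a vertex of $B$ is the interior of its room. The part of an edge consists of its two ports, its hubs and the interiors of its 15 rooms. A set $Z\subseteq V(B)$ *covers* the parts of its vertices and of the edges incident to it. A switch is *far from* $Z$ if it lies in the block of an edge of $D(Z)$.

**Lemma 1.** *$G$ and $G^s$ are 2-connected and non-isomorphic.*

**Lemma 2.** *Let $|Z|\le k+2$, and let $s,s'$ be far from $Z$. Some isomorphism $G^s\to G^{s'}$ maps every part to itself and fixes every node covered by $Z$.*

The next lemma lets the crossing escape from any one observed edge, even an edge next to it. This is why refined labels do not help.

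**Lemma 3.** *Let $|Z|\le k$. Some edge $f$ of $D(Z)$ has the following property. For every switch $s$ in the block of $f$ and every edge $vw$ common to $G$ and $G^s$, there are*

- *a set $Z'\supseteq Z$ of size at most $k+2$ that covers $v$ and $w$,*
- *a switch $s'$ far from $Z'$, and*
- *an isomorphism $G^s\to G^{s'}$ that fixes $v$, $w$ and every node covered by $Z$.*

The last lemma shows that a path of any length loses track of the crossing.

**Lemma 4.** *Fix $t$, an edge $f$ of $B$, and a tuple $\bar u$ with no entry in the part of $f$. Suppose that, for every switch $s$ in the block of $f$, each path from $u_1$ common to $G$ and $G^s$ has the same label in $\mathtt{PT}_t(G,\bar u)$ and $\mathtt{PT}_t(G^s,\bar u)$. Then these labeled trees are isomorphic for every such $s$.*

Theorem 1 follows from these lemmas by induction on $t$. Since it survives repeated refinement, it transfers to vertex-transitive graphs.

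**Corollary 1.** *Some finitely generated free group has two non-isomorphic, locally finite Cayley graphs whose trees of self-avoiding walks are isomorphic.*

## 4 Bounded-Redundancy Graph Neural Network

We now keep a bounded amount of redundancy. The proofs are in Appendix B.

### 4.1 The Framework

**Definition 4** (Capped flow tree). The tree $U_r(G,u)$ consists of the walks from $u$ that traverse every edge at most $r$ times, counting both directions together.

Thus $U_1$ is the tree of trails, and $U_\infty$ is the WL-tree. For connected $G$, the tree $U_2(G,u)$ has height $2|E(G)|$. A *bounded-redundancy GNN* applies the bottom-up aggregation of [1] to $U_r$. For a walk $\omega$ ending at $v$, it computes

$$\mathbf h_\omega=\psi\big(\mathbf x_v,\{\!\{\mathbf h_{\omega'}\mid \omega'\text{ is a child of }\omega\}\!\}\big).$$

A readout then combines the multiset of root representations.

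### 4.2 The Expressive Power of Bounded Redundancy

**Theorem 2.** *For connected graphs, $U_2(G,u)\cong U_2(H,v)$ if and only if some isomorphism $G\to H$ maps $u$ to $v$.*

The theorem needs no degrees, root marks or flags on repeated edges. Its proof recovers the graph from the numbers of children in the tree, by keeping track of the capacity that a walk leaves unused.

**Definition 5** (State). A *state* is a connected graph with a distinguished *head*, in which each edge has capacity 1 (*single*) or 2 (*double*). Its *size* is its total capacity. Its *tree* consists of the walks from the head that respect the capacities.

A step along an edge produces a *child state*. We lower the capacity of the edge, delete it if the capacity reaches zero, move the head, and keep the component of the head. The subtree below this step is the tree of the child state.

**Definition 6** (Stack state). In a *stack state*, the single edges form a path $v_0,\dots,v_\ell$ that ends at the head. This path is the *stack*, $v_0$ is the *base*, and $\ell\ge0$ is the *length*. A step is a *push* if it leaves the stack, a *pop* if it goes to $v_{\ell-1}$, and a *chord* if it goes to some $v_i$ with $i\le\ell-2$.

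Pushes and pops produce stack states. The tree $U_2(G,u)$ is the tree of a stack state of length 0.

**Lemma 5.** *The tree of a stack state determines which children of its root are chords. Below a chord to $v_i$, it determines the unordered pair of children given by the steps to $v_\ell$ and to $v_{i+1}$. Both are stack states of length $\ell$ whose stacks begin with $v_0,\dots,v_i$.*

Different stack states can have the same tree, but only in one way.

**Definition 7** (Normal form). A stack state is *splittable* if its base has exactly one double edge $v_0b$, and this edge is a bridge. To *split* it, make $v_0b$ single and join $b$ by a single edge to a new base with the feature of $v_0$. The *normal form* $N(S)$ is the split state if $S$ is splittable, and is $S$ otherwise.

**Lemma 6.** *Two stack states have isomorphic trees if and only if their normal forms are isomorphic.*

Theorem 2 is the case of length 0. It extends to larger caps, but not to a smaller one.

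**Corollary 2.** *With injective aggregation and readout, the bounded-redundancy GNN with $r=2$ distinguishes all non-isomorphic graphs. The same holds for every finite $r\ge2$ if the node features include the degrees.*

**Remark 2.** Theorem 2 fails for $U_1$. Join a root to two nodes of a 4-cycle, and attach a leaf to each of the other two. The root's neighbors can be adjacent or opposite, which gives two non-isomorphic graphs. In both, either first step leaves a 4-cycle with a leaf at every node except the head. So the two trail trees are isomorphic.

## 5 Related Work

**Path-based GNNs.** Our starting point is the model of Chen et al. [1]. Michel et al. [4] study path trees and recursively annotated paths. Graziani et al. [5] compare iterated path aggregation with $k$-WL, and Paolino et al. [6] aggregate over cycles through the root. Bause et al. [7] bound redundancy in a different way, by distance from the root, and report that RFGNN is incomparable with 1-WL. Theorem 1 concerns a much stronger test, which contains $k$-WL and feeds the information from full path trees back into every later round.

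**Lower bounds for high order GNNs.** The parity cells and the movement of a twist along paths are due to Cai, Fürer and Immerman [8]; see also [9]. Our additions are the switches that absorb the twist, the hubs that force this absorption, and the rooms that keep it invisible to refined colours.

**Reconstruction from walks.** Path trees were used by Godsil [11] for matchings and, in a variant, by Weitz [12] for independent sets. The closest result to Theorem 2 that we know is by Micali and Zhu [13], who reconstruct neighborhoods from anonymous walks. An anonymous walk reveals which of its positions are the same node, whereas $U_2$ has no such labels. One of the two steps in Lemma 5 is a rotation in the sense of Pósa [14].

## 6 Conclusions

In the worst case, forbidding repeated nodes reduces the order that $k$-WL needs by at most a constant factor. Allowing two traversals per edge gives a complete invariant from one tree. These results concern information only: the trees can be exponentially large, and we make no claim about efficiency or empirical accuracy. Two questions remain open. Is the stacked version of $U_1$ complete? Can the degree features be dropped for $r\ge3$?

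## References

[1] R. Chen, S. Zhang, L. H. U, and Y. Li. Redundancy-free message passing for graph neural networks. In *NeurIPS*, 2022.

[2] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

[3] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

[4] G. Michel, G. Nikolentzos, J. Lutzeyer, and M. Vazirgiannis. Path neural networks: Expressive and accurate graph neural networks. In *ICML*, 2023.

[5] C. Graziani, T. Drucks, F. Jogl, M. Bianchini, F. Scarselli, and T. Gärtner. The expressive power of path-based graph neural networks. In *ICML*, 2024.

[6] R. Paolino, S. Maskey, P. Welke, and G. Kutyniok. Weisfeiler and Leman go loopy: A new hierarchy for graph representational learning. In *NeurIPS*, 2024.

[7] F. Bause, S. Moustafa, J. Langguth, W. N. Gansterer, and N. M. Kriege. On the two sides of redundancy in graph neural networks. arXiv:2310.04190.

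[8] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[9] A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. In *CSL*, 2007.

[10] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

[11] C. D. Godsil. Matchings and walks in graphs. *Journal of Graph Theory*, 5, 1981.

[12] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[13] S. Micali and Z. A. Zhu. Reconstructing Markov processes from independent and anonymous experiments. *Discrete Applied Mathematics*, 200, 2016.

[14] L. Pósa. Hamiltonian circuits in random graphs. *Discrete Mathematics*, 14, 1976.

## Appendix A: Proofs for Section 3

### A.1 The Base Graph and Lemma 1

There is $\varepsilon>0$ such that, for all large even $m$, some cubic graph on $m$ vertices has at least $\varepsilon|X|$ edges leaving every set $X$ with $|X|\le m/2$ [10]. Let $B$ be such a graph with $m=O(k)$ and $m>(k+2)\max(2,12/\varepsilon)$.

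Suppose that $|Z|\le k+2$ and that every component of $B-Z$ has at most $m/2$ vertices. Then some union $X$ of components has $m/4\le|X|\le m/2$. At most $3(k+2)<\varepsilon m/4$ edges leave $X$, a contradiction. So $D(Z)$ exists. The parts have bounded size, so $G$ has $O(k)$ nodes and bounded degree.

**Proof of Lemma 1.** A small cell with its three pairs is a subdivided $K_4$. Any two of these in a room are joined by two disjoint paths through the two large cells, and each large-cell node has several neighbors. So rooms are 2-connected. They are glued along pairs in a connected pattern, so $G$ and $G^s$ are 2-connected.

In either graph, the structure of the construction can be recovered from the edges.

- The nodes of degree 3 are the small-cell nodes and the switch nodes, since every room has at least nine terminals.
- Among the other nodes, door nodes have only neighbors of degree 3, large-cell nodes have none, and link nodes have neighbors of both sorts. Small-cell nodes are adjacent to links, and switch nodes are not.
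- Deleting the door nodes leaves the interiors as components. Deleting the large-cell nodes as well leaves one component per small cell.
- Two nodes adjacent to a small cell form a pair exactly when their neighborhoods in it are complementary.
- Two large-cell nodes share a cell exactly when they meet the same pairs. Two switches are twins exactly when they have the same interior and the same door neighbors.

Hence an isomorphism $G\to G^s$ would preserve the following property. One can choose a node $p^{a(p)}$ from every pair so that each cell has a node whose neighbors are all chosen, and so that the chosen nodes of any two twins have the same door neighbor.

In $G$, the choice $a=0$ works. In $G^s$, each cell requires the values of its pairs to sum to 0 in $\mathbb F_2$. Add these equations. Links and doors occur an even number of times, so the values of all switches sum to 0. But twins have equal values, except for $s$ and its twin, so this sum is 1. ∎

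### A.2 Moving the Crossing

A map *reverses* a pair $p$ if it sends $p^0,p^1$ to $q^1,q^0$ for some pair $q$.

**Lemma 7.** *Let $\theta$ be a bijection from the terminal nodes of a room $R$ to those of a room $R'$. Suppose that it maps pairs to pairs and reverses an even number of them. Then it extends to an isomorphism of the rooms. If $R=R'$ and $\theta$ fixes both nodes of $\tau$, the extension can fix both ends of any prescribed room edge belonging to $\tau$.*

*Proof.* Send $r_\tau$ to $r_{\theta\tau}$ without reversal. Send $l_\tau$ to $l_{\theta\tau}$, reversed exactly when $\tau$ is. Every cell now has an even number of reversed pairs, so the map extends to the cells.

If both nodes of $\tau$ are fixed, then so are the nodes of its links and its small cell. Any remaining edge belonging to $\tau$ joins one of its links to a large-cell node $\alpha$. The image of $\alpha$ differs from $\alpha$ on an even set $X$ of terminals, with $\tau\notin X$. Compose with the automorphism that reverses $l_\rho$ and $r_\rho$ for all $\rho\in X$. ∎

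When $\theta$ is the identity, we always extend it by the identity.

A *rearrangement* $\pi$ permutes the rooms and the door nodes, preserving doors, kinds and the incidence of doors with rooms. Given switches $s,s'$, call a room $R$ *odd* if

$$\#\{\text{doors of }R\text{ reversed by }\pi\}+[s\in R]+[s'\in\pi R]$$

is odd.

**Lemma 8.** *If no room is odd, then $\pi$ extends to an isomorphism $G^s\to G^{s'}$.*

*Proof.* Number each set of twins once and for all. Map the twins of $(R,\{x,z\})$ to those of $(\pi R,\{\pi x,\pi z\})$, first to first and second to second. The map on their nodes is forced by the switch edges. Without crossings, two twins would be both reversed or both unreversed. Crossing $s$ in the source changes the status of $s$, and crossing $s'$ in the target changes the status of its preimage. So each room has an even number of reversed terminals, and Lemma 7 applies. ∎

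The construction has two consequences in a room with $\pi R=R$.

- **(F1)** A switch other than $s,s'$ is fixed nodewise if $\pi$ fixes its two door nodes. In particular, the whole room is fixed nodewise if it contains neither $s$ nor $s'$ and all its door nodes are fixed.
- **(F2)** If $s\ne s'$ and $\pi$ exchanges the two door nodes of $s$, then $s$ is fixed nodewise.

To *flip* a door is to precompose $\pi$ with the exchange of its two nodes. This changes the parity of exactly the rooms that share the door.

Let $R\neq R'$ be rooms of one block, and let $X$ be a set of nine other rooms of that block. Flipping the hubs of $X\cup\{R\}$ and $X\cup\{R'\}$ changes the parity of $R$ and $R'$ only. Different choices of $X$ use different hubs. Hence we can change the parity of any even set of rooms in a block by hub flips, while avoiding any two prescribed hubs.

**Transport.** Let $B^*$ be the subdivision of $B$. Its edges correspond to the ports. Let $s$ and $s'$ lie in the blocks of $f$ and $f'$, and take a path from $f$ to $f'$ in $B^*$. Start from a rearrangement $\pi_0$ that moves only rooms and hub nodes of $f$.

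Each hub lies in 10 rooms. So the number of odd rooms in any block has the parity of the number of $s,s'$ in that block. Now flip the ports on the path. Each vertex room changes parity zero or two times, and each flipped port changes the parity of 15 rooms in its block. Afterwards only the blocks of $f$ and $f'$ can contain odd rooms, and each contains an even number of them. Remove these by hub flips, avoiding up to two prescribed hubs, and apply Lemma 8.

The resulting isomorphism maps every part to itself. If the path lies in the subdivision of $D(Z)$, then by (F1) it fixes all nodes covered by $Z$.

**Proof of Lemma 2.** Transport along a path in the subdivision of $D(Z)$, with $\pi_0$ the identity. ∎

**Proof of Lemma 3.** *Choice of $f$.* Write $D=D(Z)$, and let $D^*$ be its subdivision. Take a spanning tree $T$ of $D$ and a centroid $b$, so that every component of $T-b$ has at most $|D|/2$ vertices. The connected graph $D(Z\cup\{b\})$ has more than $|D|/2$ vertices. So some edge of $D$ joins two components of $T-b$, and $b$ lies on a cycle of $D$. Let $f$ be an edge of this cycle at $b$.

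*Choice of $Z'$ and $s'$.* The edge $vw$ belongs to a terminal $\tau$ of a room $R$. Choose a vertex $p$ that covers $R$ and its doors. If $\tau$ is a port or a switch on a port, let $p$ be the vertex of that port. Put $Z'=Z\cup\{b,p\}$. Let $s'$ be far from $Z'$, in the block of an edge $f'$. Then $f'\ne f$ and $s'\notin R$.

*Avoiding a port.* Let $e$ be any port of an edge incident to $Z'$. We claim that $D^*-e$ has a path from $f$ to $f'$. The component of $f$ contains $b$, because they share a cycle. By the centroid property, it then contains at least $|D|/2$ vertices of $B$, so it meets $D(Z')$. The subdivision of $D(Z')$ avoids $e$, and the claim follows.

*Case $\tau\ne s$.* If $\tau$ is a door, protect it. If $\tau$ is a switch, protect the doors containing its two door nodes. This protects one port or at most two hubs. Transport within $D^*$, starting from the identity and flipping no protected door. Then $\tau$ is fixed nodewise, by (F1) if it is a switch. If $vw$ is a switch edge, its ends are already fixed. Otherwise Lemma 7 lets us fix them.

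*Case $\tau=s$.* The edge $vw$ is common to $G$ and $G^s$, so it is a room edge. By (F2) and Lemma 7, it suffices to transport so that $R$ is mapped to itself and the door nodes $x,z$ of $s$ are exchanged.

If $\{x,z\}$ is a port, start from the identity and use a path that avoids the other port of $f$. This path flips $\{x,z\}$.

Otherwise $x$ and $z$ lie in hubs with room sets $A$ and $A'$, which may be equal and which both contain $R$. Let $\pi_0$ exchange $A\setminus A'$ with $A'\setminus A$ and fix the other rooms. Extend it to the hub nodes so that it exchanges $x$ and $z$. Then transport within $D^*$ without flipping these hubs. ∎

### A.3 Proof of Lemma 4

The door nodes of $f$ are of three kinds. Call a path $P$ of $G$ from $u_1$ *fresh* if, apart from its last node, it contains at most one node of each of these kinds. Call a room of $f$ *untouched* if $P$ avoids its interior.

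The first visit to each interior of $f$ directly follows a door node of $f$. So a fresh path touches at most three rooms of $f$. If $s$ lies in an untouched room, then $P$ is also a path of $G^s$.

**Moving between untouched rooms.** Let $P$ be fresh, and let $s,s'$ lie in untouched rooms $R,R'$. If $R=R'$, apply Lemma 8 to the identity. Otherwise, choose a set $X$ of nine further untouched rooms and first flip the hubs of $X\cup\{R\}$ and $X\cup\{R'\}$.

Every hub node of $f$ on $P$ directly follows an interior node of one of its rooms, so its hub is not flipped. By (F1), the isomorphism $G^s\to G^{s'}$ fixes $P$ and $\bar u$. It also maps each interior to itself. Since $\chi_t$ is invariant under isomorphisms, it identifies the labeled subtrees at $P$.

**Claim.** If $P$ is fresh and $s$ lies in an untouched room of $f$, then the labeled subtrees at $P$ in $G$ and in $G^s$ are isomorphic.

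The lemma is the case $P=(u_1)$. We prove the claim by downward induction on the length of $P$. The labels at $P$ agree by hypothesis, so it remains to match the children.

*Case 1: all of $P$ contains at most one node of each of the three kinds.* Then every one-step extension of $P$ is fresh. Divide the nodes into 16 classes, namely the 15 interiors of $f$ and the rest. We match the children whose new node lies in a given class $Y$.

Choose $s'$ in an untouched room whose interior is not $Y$. The isomorphism above matches these children in $G^s$ with those in $G^{s'}$. The latter are the same paths as in $G$, and they leave the room of $s'$ untouched. The induction hypothesis matches their subtrees.

*Case 2: the last node $z$ is a door node of $f$ of the same kind as an earlier node $x$.* At least five rooms of $f$ have both $x$ and $z$ as door nodes, because two 10-subsets of a 15-set share five elements. One of these rooms is untouched. Let $s_1,s_2$ be its twin switches on $\{x,z\}$. After moving the crossing, we may assume $s=s_1$.

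Consider an extension $Pw$ with $w\notin s_1$. It is a path of $G$ exactly when it is a path of $G^{s_1}$. All edges in which these graphs differ are incident to $x$ or $z$, and no continuation of $Pw$ visits either node. So the two subtrees at $Pw$ consist of the same paths, and their labels agree by hypothesis.

In each graph one child remains, namely the one that enters $s_1$. The isomorphism $G^{s_1}\to G^{s_2}$ given by the identity rearrangement fixes $P$ and $\bar u$, and maps the pair $s_1$ to itself. So it carries the remaining child of $G^{s_1}$ to the child of $G^{s_2}$ that enters $s_1$. That path is the remaining child in $G$. It does not enter $s_2$, so the previous paragraph applies with $s_2$ in place of $s_1$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** We prove the following statement by induction on $t$.

> $(I_t)$ If $|Z|\le k+2$, $Z$ covers $\bar u$, and $s$ is far from $Z$, then $\chi_t(G,\bar u)=\chi_t(G^s,\bar u)$.

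The crossed edges have no covered end, so $(I_0)$ holds. Assume $(I_t)$. Shrinking $Z$ keeps $s$ far from it, so in proving $(I_{t+1})$ we may assume $|Z|\le k$.

*The multisets $M_t$.* Fix a part $Y$, a vertex $p$ that covers it, and a switch $s'$ far from $Z\cup\{p\}$. By Lemma 2, the nodes $w\in Y$ contribute the same multiset in $G^s$ as in $G^{s'}$. By $(I_t)$, they contribute the same multiset in $G^{s'}$ as in $G$. Taking the union over all parts gives $M_t(G,\bar u)=M_t(G^s,\bar u)$.

*The trees $\mathtt{PT}_t$.* Take $f$ from Lemma 3. By Lemma 2, it suffices to treat the switches $s$ in the block of $f$. The root labels agree by $(I_t)$.

For a longer path common to $G$ and $G^s$, apply Lemma 3 to its last edge $vw$. Every $k$-tuple $\bar y$ formed from $\bar u,v,w$ is fixed by the isomorphism and covered by $Z'$. Hence

$$\chi_t(G^s,\bar y)=\chi_t(G^{s'},\bar y)=\chi_t(G,\bar y).$$

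So Lemma 4 applies, and $(I_{t+1})$ follows.

Finally, let $H=G^{s_0}$ for a switch $s_0$ in any block. Fix parts $Y_1,\dots,Y_k$, a set $Z$ of at most $k$ vertices that covers them, and a switch $s$ far from $Z$. By Lemma 2 applied to the empty set, the colour multisets on $Y_1\times\dots\times Y_k$ agree in $H$ and $G^s$. By $(I_t)$, they agree in $G^s$ and $G$. So the test does not distinguish $G$ from $H$, and by Lemma 1 they are non-isomorphic. ∎

**Proof of Corollary 1.** Take $G,H$ for $k=2$, on the nodes $1,\dots,n$. Choose $t$ so that $\chi_{t+1}$ splits no colour class of $\chi_t$ across the two graphs, and colour each node $v$ by the $\chi_t$-colour of $(v,v)$. The two graphs have the same colour histogram. Nodes of equal colour have isomorphic coloured path trees.

In the free group on $a_1,\dots,a_n$, let $\Gamma$ be the subgroup generated by all $a_u^{-1}a_v$. It is free. For $X\in\{G,H\}$, the elements $a_u^{-1}a_v$ with $uv\in E(X)$ generate $\Gamma$, since $X$ is connected.

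In the resulting Cayley graph, each $\gamma$ lies in $n$ copies of $X$: it plays the role of $u$ in $\{\gamma a_u^{-1}a_v\mid 1\le v\le n\}$. The copies partition the edges. There is no cycle of copies, since one would give a nonempty reduced word equal to 1. By Lemma 1, the copies are therefore the maximal 2-connected subgraphs, and the two Cayley graphs are non-isomorphic.

A self-avoiding walk cannot return to a copy that it has left. Its tree is thus built as follows. Identify the roots of the $n$ path trees of $X$. At every other tree node, whose path ends at some $v$, attach by their roots the path trees of all $u\ne v$, and repeat. The result depends only on the colour histogram and the coloured path trees, so it is the same for $G$ and $H$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 5

Call a walk *full* if it uses up all capacity. Its *cost* is the sum of the numbers of children along its branch of the tree. When full walks exist, they are the deepest branches, so the tree determines the cheapest full walks.

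Suppose that a full walk currently stands at a node with $a$ single and $b$ double edges left. The tree node has $a+b$ children. The walk will leave this node $b+\lceil a/2\rceil$ more times, counting the present departure. Hence

$$\text{number of children}=\text{remaining departures from this node}+\lfloor a/2\rfloor .$$

Over the successive departures from a node $x$, the first term takes the values $j_x,j_x-1,\dots,1$. Here $j_x$ depends only on the initial state. So the cheapest full walks are those that minimize the *excess*, which we define as the sum of the terms $\lfloor a/2\rfloor$.

Every stack state has a full walk of excess 0: push whenever possible, and otherwise pop. Indeed, a push keeps the underlying graph. When no push is possible, the head either has a chord or has degree 1, so the pop cuts off no edge. All states on the way are stack states, whose heads have $a\le1$.

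It follows that a push or a pop begins a cheapest full walk whenever it begins any full walk.

Now consider a chord to $v_i$. It creates a cycle $K$ of single edges on $v_i,\dots,v_\ell$. The new head has $a\in\{2,3\}$, which contributes 1 to the excess. Either step along $K$ deletes an edge of $K$, keeps the graph connected, and produces a stack state. The two stacks are

$$v_0,\dots,v_\ell\qquad\text{and}\qquad v_0,\dots,v_i,v_\ell,v_{\ell-1},\dots,v_{i+1}.$$

So both steps extend to full walks of total excess 1. Any other step leaves $K$ intact. When a full walk later first uses an edge of $K$, it again has $a\ge2$, so its excess is at least 2.

Thus the chords are exactly the children that begin a full walk but no cheapest one. Within the subtree of a chord, the two steps along $K$ are exactly those that begin a cheapest full walk. ∎

### B.2 Proof of Lemma 6

**Splitting preserves the tree.** Let $v_0b$ be the double bridge of a splittable state. The stack lies on the side of $v_0$. Before a walk first crosses the bridge, it has used up the single edge at $v_0$, if there is one. So a second crossing ends the walk, just as the step to the new base does in the split state. This matches the two trees.

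Splitting preserves the size, increases the length by 2, and produces a non-splittable state whose base has degree 1. It is undone by identifying the first and third nodes of the new stack.

**The tree determines the normal form.** We use induction on the size. By the above, it suffices to recover a non-splittable state $S$ from its tree. Size 0 is trivial.

Otherwise, Lemma 5 identifies the children that are not chords. Call these the *stack children*. By induction we know their normal forms. The feature of the head is known from the root of the tree. Write $\delta$ for the degree of the base.

**Case 1: there are at least two stack children.** At least one is a push. The state after a push determines $S$: make the last stack edge double and move the head back. So it suffices to recover the state after one push. If $\ell\ge1$, a push changes neither the underlying graph nor the edges at the base, so its state is non-splittable and has length $\ell+1$.

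Suppose first that some stack child has a normal form with $\delta\ge2$. Then $\delta(S)\ge2$, and no normal form with $\delta\ge2$ arises by splitting. Take a longest one. If $\ell=0$, it is a push, because all children are pushes. If $\ell\ge1$, it is also a push, because all pushes are among the candidates and an unsplit pop has length $\ell-1$.

Suppose next that all these normal forms have $\delta\le1$. There are two possibilities.

- If $\ell\ge1$, then $\delta(S)=1$. The base has no double edge, so no stack child is splittable. Both lengths $\ell+1$ and $\ell-1$ occur, and the longer states are the pushes.
- If $\ell=0$, then all children are pushes with $\delta\ge2$. So all of them have been split, and all the normal forms have length 3.

The lengths tell us which possibility holds. In the first we take a longest state, and in the second we undo one splitting.

**Case 2: there is exactly one stack child.** A state of length 0 whose base has degree 1 is splittable. So $\ell\ge1$, and the stack child is the pop. Call its state $Q$. All neighbors of the head lie on the stack.

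If there is no chord, the head is a leaf. Removing it affects neither the double edges at the base nor whether they are bridges. So $Q=N(Q)$, and we recover $S$ by attaching a new head with a single edge.

Otherwise, let $I\subseteq\{0,\dots,\ell-2\}$ be the nonempty set of indices of the chords. For each chord, choose either of the two states below it given by Lemma 5. If the chord goes to $v_i$, call this state $C_i$. By induction we know $N(C_i)$, although we do not yet know $i$.

*Recovering $Q$.* Deleting an edge of a cycle that avoids the base cannot turn an edge at the base into a bridge. Hence $C_i$ is non-splittable for $i>0$, and $Q$ is non-splittable unless $I=\{0\}$.

If $Q$ is splittable, then $I=\{0\}$ and $v_0v_\ell$ is the only double edge at the base. In this case $N(Q)$ has length $\ell+1$, while $C_0$ has no double edge at its base, so $N(C_0)$ has length $\ell$. If $Q$ is non-splittable, then $N(Q)$ has length $\ell-1$, while every $N(C_i)$ has length at least $\ell$. Comparing lengths therefore tells us whether to undo a splitting, and we obtain $Q$.

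*Recovering $I$.* The nodes $v_0,\dots,v_{\ell-2}$ have the same degrees in $Q$ as in $S$. In $C_i$, the nodes $v_0,\dots,v_{i-1}$ keep their degrees, and $v_i$ loses one neighbor. So $i$ is the first stack position at which the degree in $N(C_i)$ is smaller than the degree in $Q$. This also holds if $C_0$ is splittable, since the base then has degree 1 in $N(C_0)$ and degree at least 2 in $Q$.

*Recovering $S$.* In $Q$, the former head is a node off the stack, with a known feature and with neighborhood $\{v_i\mid i\in I\}$. Any two such nodes are exchanged by an automorphism of $Q$. Choose one, join it to the head of $Q$ by a single edge, and make it the head. The result is isomorphic to $S$. ∎

### B.3 Proofs of Theorem 2 and Corollary 2

**Proof of Theorem 2.** An isomorphism of rooted graphs clearly induces an isomorphism of the trees.

Conversely, give every edge capacity 2. Then $(G,u)$ and $(H,v)$ are stack states of length 0 with isomorphic trees. By Lemma 6, their normal forms are isomorphic. If these have length 0, they are the original states. If they have length 2, both states were split, and undoing the splitting gives the isomorphism. ∎

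**Proof of Corollary 2.** With injective aggregation, the representation of a root determines its tree. By Theorem 2, the readout then determines the multiset of the components of all nodes. A component with $m$ nodes is counted $m$ times, so this multiset determines the graph.

Now let $r\ge3$, and suppose that degrees are given. The first time a walk traverses some edge for the $r$-th time is exactly the first time its tree node has fewer children than its degree label. Deleting all such tree nodes, together with their descendants, turns $U_r$ into $U_{r-1}$. Repeating this yields $U_2$, and Theorem 2 applies. ∎
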